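\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\obj}{\mathtt{Obj}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Fair Footrule Aggregation:\\ One Matching and a Borda Count Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair rank aggregation asks for a ranking that is close to a given collection of rankings and meets a lower and an upper quota for every group in its first $k$ positions. For the Spearman footrule, Chakraborty, Mazumdar, Saha and Yan (ICML'26) proved that an optimal fair top-$k$ ranking and a $2$-approximate fair full ranking can be found in polynomial time. Their first result rests on total unimodularity and the ellipsoid method, and their second rests on the first.

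We give short, independent proofs of both theorems, for any number of groups. For full rankings, we aggregate with no regard to fairness and then move to the front the fair set with the best Borda score. One counting inequality shows that this is a $2$-approximation. For top-$k$ rankings, we show that the problem is a single instance of ordinary bipartite matching. The only result used without proof is the Hungarian method, which is already the standard tool when there are no quotas.
\end{abstract}

\section{Introduction}

Rank aggregation turns the rankings of several voters into one consensus ranking. Under the \emph{Spearman footrule}, the $L_1$ distance between vectors of ranks, a best consensus is a minimum cost perfect matching of candidates to positions~\cite{DKNS01}. When the first $k$ positions decide who is hired or admitted, one may also require that each group of candidates receive neither too few nor too many of them. This \emph{fair rank aggregation} problem was introduced in~\cite{WISR22,CDKS22}, together with a $3$-approximation.

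Chakraborty, Mazumdar, Saha and Yan~\cite{CMSY26} proved two main theorems about it. If only the top-$k$ list is to be output, the problem can be solved exactly. If a full ranking is required, it has a $2$-approximation. For the first theorem they write a linear program, prove its matrix totally unimodular by a case analysis of the row-partition criterion, and extract an optimal vertex with the ellipsoid method. For the second they solve this program under a one-sided objective, complete the resulting list by a matching, and compare the outcome with a hybrid of their solution and an optimal one. In both proofs, therefore, the quotas are side constraints on an assignment problem. We show that no such constrained problem is needed.

\medskip
\noindent\textbf{Our Contribution.}
We reprove both theorems at full strength. The algorithms are deterministic, allow any number of groups, and violate no quota. Below, $n$ is the number of input rankings and $d$ is the number of candidates.

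\begin{theorem}[Informal]
An optimal fair top-$k$ ranking can be read off from one minimum cost perfect matching, in time $O(nd+d^3)$.
\end{theorem}

The idea is to count the candidates who are left out. The top $k$ positions are shared by all groups, but the unranked candidates are all tied, so each group can be given its own seats for them. The numbers of seats then enforce the quotas (Section~\ref{sec:topk}).

\begin{theorem}[Informal]
Take an optimal unconstrained aggregate ranking, and move to its front a fair set of $k$ candidates whose total rank in the inputs is smallest. The result is a $2$-approximate fair ranking, and it is found in time $O(nd+d^3)$.
\end{theorem}

Here the quotas are handled by sorting alone, and the top-$k$ theorem is not used. The proof (Section~\ref{sec:full}) attaches a price to each set $L$ of $k$ candidates, namely twice its total rank minus a constant. Every ranking that begins with $L$ costs at least this price, and moving $L$ to the front of any ranking adds at most this price. So the cheapest fair set can be moved to the front for no more than the fair optimum.

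\medskip
\noindent\textbf{Related Works.}
Both guarantees are due to~\cite{CMSY26}, and we know of no other proof of them for arbitrarily many groups. Chakraborty, Le and Yan~\cite{CLY26} recently gave a randomized exact algorithm, based on determinants, for a constant number of groups. For arbitrarily many groups they show that the full ranking problem is \texttt{NP}-hard and give an additive approximation.

The closest precursor of Section~\ref{sec:full} is the $(2+\varepsilon)$-approximation for the Kendall-tau distance by Chakraborty, Das, Dey and Yan~\cite{CDDY25}. They select the same fair set, using weighted in-degrees in a tournament, and then aggregate the set and its complement separately. We take from them both this choice of set and the plan of charging the selection and the ordering to one copy of the optimum each. Ando and Yokoi~\cite{AY26} extend that result to matroid constraints. The formula for our price appears in their Lemma~13, up to a factor of two, as a Kendall-tau distance. Those arguments split the distance over pairs of candidates, which the footrule does not allow. Our addition is the upper bound in Lemma~\ref{lem:price}, which splits it over prefixes.

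The remaining ingredients are standard. Moving a set to the front is a case of the refinement of partial rankings studied in~\cite{FKMSV06}. Choosing a best-scoring set under quotas is familiar from committee elections~\cite{BFILS18}. Repairing an unconstrained optimum was considered in~\cite{CDKS22}, where passing to its closest fair ranking gives a factor of $3$; the repair used here consults the input rankings instead. Padding a graph to turn degree bounds into a perfect matching condition goes back to Tutte~\cite{Tutte54}. Finally, Celis, Straszak and Vishnoi~\cite{CSV18} solved a related fair ranking problem, with monotone Monge weights, by minimum cost flow.

\section{Preliminaries}
\label{sec:prelims}

\noindent\textbf{Notations.}
The candidates form the set $[d]=\{1,\dots,d\}$. A \emph{(full) ranking} is a permutation $\pi\in\mathcal S_d$, and $\pi(i)$ is the position of candidate $i$. Its $t$-th \emph{prefix} is the set $\pi[t]=\{i:\pi(i)\le t\}$. A \emph{top-$k$ ranking} $\tau$ places $k$ of the candidates in positions $1,\dots,k$, one in each. As in~\cite{FKS03,CMSY26}, we put $\tau(i)=k+1$ for all other candidates. The indicator vector of a set $A$ is $\one_A$.

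\begin{definition}[Fair Ranking~\cite{CDKS22}]
Let $G_1,\dots,G_g$ partition $[d]$, let $\bar\alpha,\bar\beta\in[0,1]^g$, and let $k\in[d]$. Put
\[
\ell_a=\lfloor\alpha_a k\rfloor,\qquad u_a=\min\{\lceil\beta_a k\rceil,|G_a|\}.
\]
A set $L\subseteq[d]$ is \emph{fair} if $|L|=k$ and $\ell_a\le|L\cap G_a|\le u_a$ for all $a\in[g]$. A full or top-$k$ ranking is \emph{$(\bar\alpha,\bar\beta)$-$k$-fair}, or just \emph{fair}, if its first $k$ candidates form a fair set.
\end{definition}

Capping $u_a$ at $|G_a|$ does not change which sets are fair. A fair set exists exactly when $\ell_a\le u_a$ for all $a$ and $\sum_a\ell_a\le k\le\sum_a u_a$. We assume this easily tested condition throughout.

\medskip
\noindent\textbf{Distance metric.}
The \emph{Spearman footrule} between a full ranking $\pi$ and a full or top-$k$ ranking $\sigma$ is $F(\pi,\sigma)=\sum_{i\in[d]}|\pi(i)-\sigma(i)|$. Suppose both are full. Candidate $i$ lies in exactly one of $\pi[t]$ and $\sigma[t]$ for $|\pi(i)-\sigma(i)|$ values of $t$, and both sets have size $t$. This gives the well-known formula
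\begin{equation}
\label{eq:prefix}
F(\pi,\sigma)=2\sum_{t=1}^d\bigl(t-|\pi[t]\cap\sigma[t]|\bigr).
\end{equation}

\noindent\textbf{Fair Rank Aggregation.}
An \emph{instance} consists of a set $S\subseteq\mathcal S_d$ of $n$ rankings, the groups, and $\bar\alpha,\bar\beta,k$. The task is to minimize $\obj(\sigma)=\sum_{\pi\in S}F(\pi,\sigma)$, either over fair top-$k$ rankings or over fair full rankings. In both cases
\begin{equation}
\label{eq:weights}
\obj(\sigma)=\sum_{i\in[d]}w_{i,\sigma(i)},\qquad\text{where } w_{i,j}=\sum_{\pi\in S}|\pi(i)-j|.
\end{equation}
All the $w_{i,j}$ can be computed in time $O(nd+d^3)$ by first counting how often each candidate takes each position. We use one classical result.

\begin{theorem}[Hungarian method~\cite{Kuhn55,EK72}]
\label{thm:hungarian}
If a bipartite graph with $N$ vertices on each side and nonnegative edge costs has a perfect matching, then one of minimum cost can be found in time $O(N^3)$.
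\end{theorem}

By~\eqref{eq:weights}, matching the $d$ candidates to the $d$ positions with costs $w_{i,j}$ minimizes $\obj$ over all of $\mathcal S_d$, fair or not~\cite{DKNS01}.

\section{Fair Top-$k$ Rank Aggregation}
\label{sec:topk}

We begin with the exact result, Theorem~3.1 of~\cite{CMSY26}.

\begin{theorem}
\label{thm:topk}
For every instance, an $(\bar\alpha,\bar\beta)$-$k$-fair top-$k$ ranking of minimum objective value can be found in time $O(nd+d^3)$.
\end{theorem}

\noindent\textbf{Matching formulation.}
On the left of a bipartite graph, put the $d$ candidates and $k-\sum_a\ell_a$ \emph{fillers}. On the right, put the positions $1,\dots,k$ and, for each group $G_a$, a set of $|G_a|-\ell_a$ \emph{seats}, of which $u_a-\ell_a$ are marked \emph{open}. Each side has $d+k-\sum_a\ell_a\le 2d$ vertices. Join
\begin{itemize}
\item each candidate $i$ to every position $j$, at cost $w_{i,j}$;
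\item each candidate $i$ to every seat of its own group, at cost $w_{i,k+1}$;
\item each filler to every open seat, at cost $0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
A perfect matching fills all $k$ positions with candidates. It thus defines a top-$k$ ranking $\tau$, and its cost is $\obj(\tau)$ by~\eqref{eq:weights}. If $f_a$ seats of $G_a$ hold fillers, then $|G_a|-\ell_a-f_a$ members of $G_a$ are seated and $\ell_a+f_a$ are ranked. Since $0\le f_a\le u_a-\ell_a$, the ranking $\tau$ is fair.

Conversely, let a fair $\tau$ rank $\ell_a+f_a$ members of each $G_a$. Then $0\le f_a\le u_a-\ell_a$, and $\sum_a f_a$ is the number of fillers. Match the ranked candidates to their positions, $f_a$ fillers to open seats of $G_a$, and the unranked members of $G_a$ to its remaining seats. This is a perfect matching that defines $\tau$.

Hence a minimum cost perfect matching defines an optimal fair top-$k$ ranking, and Theorem~\ref{thm:hungarian} finds one.
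\end{proof}

\section{Approximate Fair Full Rank Aggregation}
\label{sec:full}

We turn to Theorem~4.1 of~\cite{CMSY26}. Nothing from Section~\ref{sec:topk} is needed. Let $\opt$ be the least objective value of a fair full ranking.

\begin{theorem}
\label{thm:full}
For every instance, an $(\bar\alpha,\bar\beta)$-$k$-fair full ranking of objective value at most $2\,\opt$ can be found in time $O(nd+d^3)$.
\end{theorem}

\noindent\textbf{Choosing a fair set.}
This is the only step that looks at the groups.

\begin{lemma}[cf.~\cite{BFILS18,CDDY25}]
\label{lem:select}
Given scores $b(1),\dots,b(d)$, a fair set of minimum total score can be found in time $O(d\log d)$.
\end{lemma}

\begin{proof}
Sort each group by increasing score. Fairness depends only on how many members of each group are taken, so some optimal set takes an initial segment of every group. That set contains the first $\ell_a$ members of each $G_a$, and none beyond the first $u_a$. Every $k$-set with these two properties is fair. It is therefore optimal to take the first $\ell_a$ members of each group, pool the next $u_a-\ell_a$ members of each group, and add the $k-\sum_a\ell_a$ lowest-scoring candidates of the pool.
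\end{proof}

\noindent\textbf{Description of the algorithm.}
For a ranking $\rho$ and a set $L$, let $\rho^L$ be the ranking that lists $L$ first and the other candidates afterwards, each part in the order of $\rho$.

\begin{algorithm}[H]
\caption{\textsc{Move a Fair Set to the Front}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $\rho\gets$ a ranking that minimizes $\obj$ over $\mathcal S_d$, ignoring fairness.
\STATE $L\gets$ a fair set of minimum total score, for the Borda scores $b(i)=\sum_{\pi\in S}\pi(i)$.
\STATE Return $\rho^L$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Analysis of the algorithm.}
Define the \emph{price} of a $k$-set $L$ with respect to a ranking $\pi$ by
\begin{equation}
\label{eq:price}
\Delta(\pi,L):=2\sum_{t=1}^d\bigl(\min\{t,k\}-|\pi[t]\cap L|\bigr)=2\sum_{i\in L}\pi(i)-k(k+1).
\end{equation}
The equality holds because $\sum_t\min\{t,k\}=\sum_{j=1}^k(d+1-j)$ and $\sum_t|\pi[t]\cap L|=\sum_{i\in L}(d+1-\pi(i))$.

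\begin{lemma}
\label{lem:price}
For all $\pi,\rho\in\mathcal S_d$ and every $k$-set $L\subseteq[d]$,
\[
\Delta(\pi,L)\;\le\;F(\pi,\rho^L)\;\le\;F(\pi,\rho)+\Delta(\pi,L).
\]
\end{lemma}

\begin{proof}
Write $\sigma=\rho^L$. We compare the sums in~\eqref{eq:prefix} and~\eqref{eq:price} term by term, so fix $t$ and put $P=\pi[t]$. The prefix $\sigma[t]$ has $t-\min\{t,k\}$ elements outside $L$. Hence
\begin{equation}
\label{eq:lower}
|P\cap\sigma[t]|\le|P\cap L|+t-\min\{t,k\},
\end{equation}
which is the lower bound for the $t$-th terms.

In passing from $\rho$ to $\sigma$, no member of $L$ moves later and no other candidate moves earlier. Therefore
\[
\rho[t]\cap L\;\subseteq\;\sigma[t]\;\subseteq\;\rho[t]\cup L.
\]
So every entry of the vector $\one_{\rho[t]}+\one_L-\one_{\sigma[t]}$ is $0$ or $1$, and its entries add up to $t+k-t=k$. Adding only the $t$ entries indexed by $P$ gives
\begin{equation}
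\label{eq:upper}
|P\cap\rho[t]|+|P\cap L|-|P\cap\sigma[t]|\le\min\{t,k\},
\end{equation}
which is the upper bound for the $t$-th terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The output of Algorithm~\ref{alg:main} begins with $L$, so it is fair. Theorem~\ref{thm:hungarian} and Lemma~\ref{lem:select} give the running time. Let $\sigma^*$ be an optimal fair ranking and let $L^*=\sigma^*[k]$, so that $(\sigma^*)^{L^*}=\sigma^*$. By~\eqref{eq:price}, the set $L$ minimizes $\sum_{\pi\in S}\Delta(\pi,\cdot)$ among fair sets. Combining this with the two bounds of Lemma~\ref{lem:price},
\begin{equation}
\label{eq:chain}
\obj(\rho^L)-\obj(\rho)\;\le\;\sum_{\pi\in S}\Delta(\pi,L)\;\le\;\sum_{\pi\in S}\Delta(\pi,L^*)\;\le\;\obj(\sigma^*)=\opt.
\end{equation}
Finally, $\obj(\rho)\le\opt$ because $\rho$ is optimal among all rankings.
\end{proof}

\section{Conclusion and Future Work}

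Each of the two main theorems of~\cite{CMSY26} needs just one ordinary matching computation. The argument for full rankings also gives a little more. Inequality~\eqref{eq:chain} holds for every $\rho$, so any $c$-approximate unconstrained ranking becomes a $(c+1)$-approximate fair ranking in additional time $O(nd+d\log d)$. Moreover, the fair sets may be replaced by any family of $k$-sets over which a total score can be minimized efficiently, such as the bases of a matroid. Appendix~\ref{sec:between} treats output lists of any length between $k$ and $d$.

The factor $2$ cannot be improved for Algorithm~\ref{alg:main}. Let $S$ consist of the identity and the ranking that exchanges candidates $1$ and $d$. Take $k=1$, with quotas that force candidate $d$ to be first. The fair and unconstrained optima both equal $2(d-1)$, and if $\rho$ is the identity then the output costs $2(d-1)+2(d-2)$. We leave open whether another polynomial-time algorithm achieves a constant factor below $2$ for arbitrarily many groups.

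\appendix

\section{$2$-approximation for $k$-Fair Top-$k'$ Rank Aggregation}
\label{sec:between}

Definition~2.3 of~\cite{CMSY26} asks more generally for a best top-$k'$ ranking whose first $k$ candidates form a fair set. That paper treats $k'=k$ and $k'=d$. Since Lemma~\ref{lem:price} was proved one prefix at a time, it also covers the lengths in between.

\begin{proposition}
For every $k\le k'\le d$, a $2$-approximate $k$-fair top-$k'$ ranking can be found in time $O(nd+d^3)$.
\end{proposition}

\begin{proof}
For $\sigma\in\mathcal S_d$, let $F'(\pi,\sigma)$ be the distance from $\pi$ to the top-$k'$ ranking with which $\sigma$ begins. Every top-$k'$ ranking arises in this way. The count that gave~\eqref{eq:prefix} now gives
\[
F'(\pi,\sigma)=2\sum_{t=1}^{k'}\bigl(t-|\pi[t]\cap\sigma[t]|\bigr)+\sum_{t=k'+1}^{d}(d-t),
\]
where the last sum is a nonnegative constant. Define $\Delta'$ by restricting the sum over $t$ in~\eqref{eq:price} to $t\le k'$. Summing~\eqref{eq:lower} and~\eqref{eq:upper} over these $t$ proves Lemma~\ref{lem:price} for $F'$ and $\Delta'$.

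Candidate $i$ lies in $k'+1-\min\{\pi(i),k'+1\}$ of the first $k'$ prefixes of $\pi$. So Lemma~\ref{lem:select}, with scores $b(i)=\sum_{\pi\in S}\min\{\pi(i),k'+1\}$, finds a fair set $L$ minimizing $\sum_{\pi\in S}\Delta'(\pi,L)$. Theorem~\ref{thm:topk}, with $k'$ in place of $k$ and a single group with $\alpha_1=0$ and $\beta_1=1$, finds an optimal unconstrained top-$k'$ ranking. Extend it arbitrarily to a full ranking $\rho$. The chain~\eqref{eq:chain}, with $F'$ and $\Delta'$ in place of $F$ and $\Delta$, shows that the first $k'$ positions of $\rho^L$ form a $2$-approximation.
\end{proof}

\end{document}
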